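# How Many Pruning Passes Does a Best Response Learner Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In turn-taking reinforcement learning for decentralized POMDPs, an agent learns a best response by sampling its tree of actions and observations. With $K$ actions, $B$ observations and horizon $T$, this tree has $(KB)^T$ leaves. We determine how much of it can be skipped by a learner that works in passes, fixing its exploration before each pass. Our results hold for fixed $K,B\ge2$, fixed accuracy and confidence, and $T\to\infty$, in the worst case over environments with any number of states.

The optimal Q-values of the empty history can be learned in one pass of $\max(K,B)^{T+o(T)}$ episodes, and no adaptive learner achieves a smaller exponent. For learning a policy, we find the exact exponent for every fixed number $r$ of passes. When $K=B$, the sample complexity is $K^{(1+1/r)T+o(T)}$.

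## Introduction

Agents in a decentralized partially observable Markov decision process (Dec-POMDP) can learn without a model by taking turns: one learns a best response while the others keep their policies fixed. MCQ-Alt (Banerjee et al. 2012) does this by sampling every leaf that it encounters in the learner's experience tree. It guarantees accurate Q-values at the empty history. IMCQ-Alt (Banerjee 2013) keeps that guarantee while pruning actions over $T+1$ passes, and saves up to 91% of the episodes on benchmarks. These results leave open how much can be saved on *every* problem, and how many passes the saving requires.

Methods for extensive-form games need a number of episodes roughly linear in the size of the tree (Bai et al. 2022; Fiegel et al. 2023). The matching lower bound of Fiegel et al. uses trees that branch only on actions. Shah et al. (2026) give instance-dependent bounds, with one term per leaf, when rewards are known. For a tree that branches on both actions and observations, none of these guarantees falls below $(KB)^{T-o(T)}$ in the worst case.

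We prove two results, each with matching upper and lower bounds. Fix $K,B\ge2$, the accuracy and the confidence, and put
$$M=\max(K,B),\qquad \rho=\max\Big(1,\frac{\ln K}{\ln B}\Big),\qquad \Lambda_r=1+\rho+\dots+\rho^{r-1}.$$

1. **Values need no adaptive pruning.** The Q-values of the empty history take $M^{T+o(T)}$ episodes, and all exploration can be chosen before any data are seen. When $K=B$, this is about the square root of the size of the tree.
2. **Policies benefit from every further pass.** For fixed $r$, a near-optimal policy takes $\big(M\cdot\min(K,B)^{1/\Lambda_r}\big)^{T+o(T)}$ episodes in $r$ passes.

The table gives the base of the exponential in three cases.

| $(K,B)$ | Policy, 1 pass | 2 passes | 3 passes | Values, 1 pass |
|---|---|---|---|---|
| (2, 2) | 4 | 2.83 | 2.52 | 2 |
| (2, 4) | 8 | 5.66 | 5.04 | 4 |
| (4, 2) | 8 | 5.04 | 4.42 | 4 |

The upper bounds do not depend on the number of states or on the probability of the rarest history. The $o(T)$ terms are very large, so the construction settles the exponents but is not a practical algorithm.

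## Decentralized POMDP

A Dec-POMDP has hidden states, and an action set and an observation set for each agent. Transitions, observations and a common reward depend on the joint action. We take rewards in $[-1,1]$. A policy maps an agent's own history of actions and observations to its next action.

Fix the policies of all agents but the learner, whose action and observation sets are $A$ and $\Omega$. Its *experience tree* consists of the histories $h\in(A\times\Omega)^t$, $0\le t\le T$. The next observation has an unknown law $p(\omega\mid h,a)$. We write $p(g\mid h)$ for the product of the observation probabilities from $h$ to a descendant $g$, and $p(g)$ when $h$ is the root.

We rescale the total reward to $[0,1]$, so accuracy $\alpha$ becomes $\alpha/(2T)$. A leaf $g$ has value $v(g)$, the expected rescaled total given $g$. The optimal value at $h$ is $V^*(h)$. To *erase* a node is to replace its subtree by one with uniform observations and zero values. An erased subtree needs no exploration.

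### Learning in Passes

Every episode starts at the root. Before a *pass*, the learner commits to a possibly randomized policy for each episode of that pass. It may use all earlier passes to make this choice. This is stricter than a pass of IMCQ-Alt, which also reacts to data within the pass.

The *value problem* is to estimate the optimal Q-values of the empty history within $\alpha$. The *policy problem* is to output a policy within $\alpha$ of optimal. Both require success probability $1-\Delta$, for fixed $\alpha>0$ and $0<\Delta<1/2$. Sample complexity is the worst-case number of episodes.

## Surveys of the Experience Tree

We first separate the choice of where to explore from sampling error. For a randomized policy $\mu$, let $\mu(h)$ be the probability that it takes the actions in $h$ when given the observations in $h$. With *budget* $z\ge1$, the *weight* of $h$ is
$$z\,\mu(h)\,p(h)\,M^{|h|}.$$
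A node is *exposed* if it and all its ancestors have weight at least 1. An idealized pass reveals $p(\cdot\mid h,a)$ for all $a$ at each exposed internal node, and $v$ at each exposed leaf.

**Lemma 1.** *Fix $C$ and $r$, and let $\varepsilon=T^{-C}$. With probability $1-o(1)$, $r$ idealized passes of budget $z$ can be simulated by $r$ real passes of $zM^TT^{O(1)}$ episodes. The simulation runs on a tree whose policy values are all within $\varepsilon$ of the true ones.*

**Proof.** In each episode, pick $t\in\{0,\dots,T\}$ uniformly and follow $\mu$ for $t$ steps. If $t<T$, take a uniform action and record the next observation. If $t=T$, record the total reward. Record no other outcome.

We may regard the first $n_0$ records of each pair $(h,a)$, and of each leaf, as drawn in advance. They are independent of the observations that route episodes to $h$. They define an empirical tree $(\hat p,\hat v)$.

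Put $\tau=\varepsilon/(2TB)$. By Hoeffding's inequality and a union bound, some $n_0=T^{O(1)}$ makes every empirical entry accurate to $\tau/(2T)$ with probability $1-o(1)$. Erase each node entered by an edge with $\hat p<\tau$. Policy values in the resulting tree are within $\varepsilon$ of the true ones, and surviving nodes satisfy $p(h)\ge\hat p(h)/2$.

Condition on this tree and on the idealized learner's coins. An exposed surviving node has $\mu(h)p(h)\ge1/(2zM^T)$. Hence $zM^TT^{O(1)}$ episodes supply all its records, by a Chernoff bound, and a union bound covers all nodes. ∎

A *survey* consists of a random $\mu$, drawn without looking at the tree, and an estimator that sees the coins and the exposed data. It has accuracy $\varepsilon$ if, on every tree, its error is at most $\varepsilon$ with probability at least $2/3$. Extra budget does no harm, since extra data can be ignored. Surveys combine in two ways.

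* **Mixing.** A part that receives a fraction $x$ of the episodes has budget $xz$. In particular, the median of $T^2$ independent copies costs a factor $T^2$ and fails with probability $e^{-\Omega(T^2)}$.
* **Grafting.** We can follow one exploration to a given depth and continue with an independent survey at each node $g$ there. That survey receives the weight of $g$ as its budget. Thus, if the upper survey needs budget $z$ and each lower survey needs $z'\ge1$, budget $zz'$ runs the upper one with the lower outputs as leaf values.

Call $s\ge0$ *attainable* if, for every $C$, some survey estimates the root's $V^*$ to accuracy $T^{-C}$ with budget $e^{sT+o(T)}$. Our aim is to show that 0 is attainable.

By Kraft's inequality, every policy satisfies
$$\Pr\big(\text{the episode meets a node with }p(h)<\varepsilon B^{-|h|}\big)\le\varepsilon. \tag{1}$$
Uniform exploration therefore has accuracy $\varepsilon$ with budget $K^T/\varepsilon$, so $\ln K$ is attainable.

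If $s$ is attainable and $\sqrt T\le n\le T$, then every depth $d\le n$ admits accuracy $T^{-C}$ with budget $e^{sd+o(n)}$. To see this, use uniform exploration when $d\le T^{1/4}$, and ask for accuracy $d^{-4C}$ otherwise.

## Scouting: The Algorithm

Fix $s_0>0$ and an attainable $s\ge s_0$. We construct a survey with a smaller exponent. The old survey supplies a baseline computed from cheap, coarse estimates. A new estimator recovers a constant fraction of what that baseline misses.

### Blocks and Rare Histories

Cut the tree into *blocks* of $\ell=q^2$ steps, where $q$ is a constant integer. Let $\Pi$ be the set of maps from the internal nodes of a block to actions. For $\sigma\in\Pi$, write $E_\sigma$ for the expectation over the end node $g$ reached by $\sigma$. The *deficit* of an end node of positive probability is
$$d(g)=\max_u\frac1{p(g\mid u)\,M^{|g|-|u|}},$$
where $u$ ranges over the $\ell+1$ nodes on its path through the block.

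A *stage* consists of $J$ successive blocks and has depth $n=J\ell$. Given $\eta>0$, assign the top of each stage the *allowance* $a=1/\eta$. For a block running from $h$ to $g$, put $a(g)=(\ell+1)a(h)/d(g)$. Erase every end node with $a(g)<1$, and every node entered by an edge of probability below $\eta$. Whether a node is erased can be read from its ancestors.

**Lemma 2.** *These erasures lower each policy value by at most $(nB+1)\eta$ per stage.*

**Proof.** The small edges have total probability at most $nB\eta$. Each of the $\ell+1$ terms defining $d(g)$ has expectation at most 1, because $B\le M$. Thus $1/a$ is a nonnegative supermartingale starting at $\eta$. It exceeds 1 with probability at most $\eta$. ∎

The construction now works on the erased tree.

### Scouts

A *scout* is a uniformly random $\tau\in\Pi$, drawn once and shared by all episodes assigned to it. Divide the block into $q$ segments of $q$ steps. In each segment, an episode tosses a fair coin and either follows $\tau$ or acts uniformly.

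This exploration ignores the tree. Nevertheless, it can supply an exact rollout of a policy chosen afterwards. In the next lemma, depths and probabilities are measured from the top of the block.

**Lemma 3.** *Given the block's probabilities, one can declare certain end nodes to be covered by $\tau$ so that the following hold.*

1. *With budget $z$, each covered node $g$ has weight at least $z(2K^2)^{-q}/d(g)$.*
2. *For each $\sigma\in\Pi$, a randomized rule either fails or selects a covered node. Averaged over $\tau$, it selects each end node $g$ of $\sigma$ with probability exactly $p(g)/(\ell+1)$, and it selects no other node.*

**Proof.** Ignore nodes of probability zero. Put $c=1$ at the top. Call the segment starting at $u$ *narrow* if $c(u)K^{-q}\ge p(u)$, and divide $c$ by $K$ at each of its steps. Otherwise call it *wide*, and leave $c$ unchanged. By induction, $c(u')\ge p(u)$ whenever $u'$ is a child of $u$.

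Declare $g$ covered if its actions agree with $\tau$ on all its narrow segments. This has probability $c(g)$.

If a covered $g$ has $S$ wide steps, then $\mu(g)\ge2^{-q}K^{-S}$. For $S=0$ this gives the first claim. Otherwise, let its last wide segment start at $u$, at depth $t$. Then $c(u)=K^{S-q-t}<K^qp(u)$, so $K^S<K^{2q}M^tp(u)$. Hence
$$\mu(g)p(g)M^\ell\ge(2K^2)^{-q}\,p(g\mid u)M^{\ell-t}\ge(2K^2)^{-q}/d(g).$$

For the second claim, take a set $D$ of end nodes of $\sigma$, and let
$$X=\sum_{g\in D}\frac{p(g)}{c(g)}\mathbf 1[g\text{ is covered}].$$
Then $EX=p(D)$. If $g,g'\in D$ have last common ancestor $u$, both are covered with probability at most $c(g)c(g')/p(u)$. This includes the case $g=g'$. For fixed $g$, each of its $\ell+1$ ancestors therefore contributes at most $p(g)$ to $EX^2$. So $EX^2\le(\ell+1)p(D)$, and Cauchy–Schwarz gives
$$\Pr(\tau\text{ covers a node of }D)\ge p(D)/(\ell+1).$$

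Give each $\tau$ supply $1/|\Pi|$ and each $g$ demand $p(g)/(\ell+1)$. Join $\tau$ to the nodes it covers. The last inequality is the cut condition for a flow meeting all demands. Such a flow exists by the max-flow min-cut theorem. Dividing the flow out of $\tau$ by its supply gives the selection rule. ∎

With $m$ independent scouts, we use the first success. This fails with probability $\beta=(1-1/(\ell+1))^m$, the same for every $\sigma$. Conditional on success, it gives an exact rollout of $\sigma$.

### Parameters and Profiles

Set
$$m=(\ell+1)\ell^3,\quad G=8(m+1)(\ell+1)(2K^2)^q,\quad \Phi=16\ln|\Pi|,\quad \nu=2\ell\log_2(KB).$$
Here $\beta\le e^{-\ell^3}$, $G=e^{O(\sqrt\ell)}$ and $\Phi=e^{O(\ell)}$. We can therefore fix $\ell$ so that
$$G\le e^{s_0\ell/2},\qquad 12\beta\Phi\le1,\qquad \beta K^{\ell\nu}\le1. \tag{2}$$
Define $\delta$ by $\ln(1+1/(2\delta))=\Phi$, and put $\kappa=\delta\Phi\in(0,1/2]$. These constants depend only on $K$, $B$ and $s_0$.

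For target accuracy $T^{-C}$, use $I=\lceil6(C+1)\ln T/\kappa\rceil$ stages with $J=\lceil T/(I\ell)\rceil$. Pad the tree with $O(\ln T)$ dummy steps to fit. Put
$$w=\Big\lceil\frac{J(s\ell-\ln G)}{\ln4}\Big\rceil\ge J,\qquad L=\lceil wI(1-\kappa/6)\rceil,\qquad \eta=T^{-C'}.$$
The symbol $\zeta$ denotes any error bounded by $T^c\eta$, where $c$ does not depend on $C'$. We take $C'$ large enough to make all such errors $o(1)$.

A *profile* at $g$ is a deterministic sequence $0\le U_0(g)\le\dots\le U_L(g)\le V^*(g)$. We set $U_k=0$ for $k<0$. Its *area* is
$$\frac1w\sum_{k=-\infty}^{L}e^{k/w}\big(V^*(g)-U_k(g)\big).$$
By monotonicity and the bound $\sum_{i\le k}e^{i/w}\ge we^{k/w}$, a profile of area at most $\mathcal A$ satisfies
$$V^*(g)-U_k(g)\le e^{-k/w}\mathcal A. \tag{3}$$

We say that a depth *has parameters* $(\mathcal A,z_0)$ if each node there has a profile of area at most $\mathcal A$, and a survey of budget $z_04^k$ estimates $U_k$ to accuracy $\eta$. The leaves have parameters $(1,1)$, with $U_k=v$ for $k\ge0$.

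### Crossing a Stage

Suppose the bottom of a stage has parameters $(\mathcal A,z_0)$, where $1\le\mathcal A\le e^I$. Put $\lambda_k=e^{k/w}/(e\mathcal A)$. Both $\lambda_k$ and $1/\lambda_k$ are polynomially bounded in $T$, independently of $C'$. By (3),
$$0\le\lambda_k\big(U_k(g)-U_{k-w}(g)\big)\le1. \tag{4}$$

The *baseline* $b_k(h)$ is the optimal value at $h$ when the bottom nodes have values $U_{k-w}$. It is zero for $k<w$. Suppose $j$ blocks of the stage lie below $h$. Graft the surveys for $U_{k-w}$ under the survey of exponent $s$, taking medians in both. This estimates $b_k(h)$ with mean absolute error $O(\eta)$ and budget
$$e^{s\ell j+o(n)}z_04^{k-w}\le e^{o(n)}z_0G^j4^k. \tag{5}$$
The inequality holds because $4^w\ge(e^{s\ell}/G)^J$ and $G\le e^{s\ell}$.

For the block starting at $h$, define
$$\operatorname{gap}_k(\sigma)=b_k(h)-E_\sigma b_k(g)=\max_{\sigma'}E_{\sigma'}b_k(g)-E_\sigma b_k(g).$$
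Substituting estimates of $b_k(g)$ in the last expression gives a nonnegative estimate with mean absolute error $\zeta$.

Algorithm 1 defines a random number $Z_k(h)\in[0,1+\delta]$. Every iteration and recursive call uses fresh randomness. Hats denote estimates, with $\hat U$ a median of $T^2$ copies.

**Algorithm 1** SAMPLE$(h,k)$

1. If $h$ is erased, return $\delta$.
2. If $h$ is at the bottom of the stage, return $\delta+x$, where $x$ is $\lambda_k(\hat U_k(h)-\hat U_{k-w}(h))$ clipped to $[0,1]$.
3. Let $\pi$ be uniform on $\Pi$.
4. For $i=0,\dots,k$:
   * (a) Set $\theta(\sigma)=\exp(-\lambda_i\widehat{\operatorname{gap}}_i(\sigma)/\delta)$ for every $\sigma$.
   * (b) Draw $\sigma_0\sim\pi$ and obtain a rollout $g_0$ of it from $m$ scouts. If they fail, declare an *emergency* and draw $g_0$ from the block's probabilities under $\sigma_0$.
   * (c) Set $R_0=\theta(\sigma_0)\cdot\text{SAMPLE}(g_0,i)$.
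   * (d) Draw $m$ new scouts. Call SAMPLE$(g,i)$ once at each node $g$ that they cover.
   * (e) For every $\sigma$, if these scouts give a rollout $g_\sigma$, let $R(\sigma)$ be $\theta(\sigma)$ times the number returned at $g_\sigma$. Otherwise let $R(\sigma)=R_0$.
   * (f) Set $Z=\sum_\sigma\pi(\sigma)R(\sigma)$. Multiply each $\pi(\sigma)$ by $\sqrt{\delta+R(\sigma)}$ and normalize.
5. Return $Z$.

Algorithm 1 is only the estimator. Its exploration is drawn in advance. Iteration $i$ receives a fraction $2^{i-k-1}$ of the episodes, divided equally among $2m+2$ parts:

* $2m$ scouts, each grafted at every end node with an independent exploration for SAMPLE$(\cdot,i)$;
* a uniform exploration of the block, grafted in the same way, for emergencies;
* a uniform exploration of the block, grafted with the surveys for $b_i$.

Leftover episodes are ignored. At the bottom of the stage we mix the two surveys needed in line 2. None of these choices depends on the tree.

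Several ingredients come from related work. The second moment bound in Lemma 3 is the standard one for percolation on trees (Lyons 1992), and its conversion to a coupling is a finite form of Strassen's (1965) argument. The weights follow the aggregating algorithm (Vovk 1990), and policies without a rollout resemble sleeping experts (Freund et al. 1997). Estimates of geometrically increasing cost appear in multilevel Monte Carlo (Giles 2008). Kearns, Mansour and Ng (1999) reuse one set of trajectories for many policies. Kong, Valiant and Brunskill (2020) separate value estimation from policy learning in contextual bandits. Barnea, Levy and Mansour (2026) study the number of learning phases in reward-free tabular exploration.

## Analysis

We show that SAMPLE does not overestimate on average, that it loses little in each block, and that the data it reads are exposed.

**Lemma 4.** $EZ_k(h)\le\delta+\lambda_k\big(V^*(h)-b_k(h)\big)+\zeta$.

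**Proof.** The claim holds at erased nodes and at the bottom. At another node, put $x=\lambda_k(V^*(h)-b_k(h))\ge0$ and $y=\lambda_k\operatorname{gap}_k(\sigma)\ge0$. Since $E_\sigma V^*(g)\le V^*(h)$, induction gives
$$E_\sigma EZ_k(g)\le\delta+x+y+\zeta.$$
The factor $\theta(\sigma)$ is independent of the rollout and the recursive call. Its mean is at most 1, and at most $e^{-y/\delta}+\zeta$. Also,
$$(\delta+x+y)e^{-y/\delta}\le\delta+x.$$
So the discounted return of an exact rollout of any $\sigma$ has mean at most $\delta+x+\zeta$. Given $\pi$, the mean of $Z$ is a convex combination of such means. The errors add over at most $J$ blocks. ∎

Let $\psi(z)=\ln\frac{\delta+z}{2\delta}$, and define the potential
$$H(h)=\sum_{k=0}^L\big(\lambda_kb_k(h)+\delta\,E\psi(Z_k(h))\big).$$
It vanishes on erased subtrees.

**Lemma 5.** *For each block starting at $h$ and each $\sigma\in\Pi$,*
$$H(h)\ge E_\sigma H(g)-\kappa/4-\zeta.$$

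**Proof.** Assume $h$ is not erased, and run SAMPLE$(h,L)$. The number $Z$ in iteration $i$ has the law of $Z_i(h)$. In that iteration put $x=\psi\circ R$, and write $\langle\cdot\rangle$ for the average under the current $\pi$. Define
$$F_0=\langle x\rangle,\qquad F_{1/2}=2\ln\langle e^{x/2}\rangle,\qquad F_1=\ln\langle e^x\rangle=\psi(Z).$$

We first compare these three numbers. The values of $x$ lie in an interval of length $D=\Phi+\ln2$. Put $y=e^{x/2}/\langle e^{x/2}\rangle$ and $\xi=\langle(y-1)^2\rangle$. Then
$$F_1-F_{1/2}=\ln(1+\xi),\qquad F_{1/2}-F_0=2\langle y-1-\ln y\rangle.$$
For $y\ge1/2$ we have $y-1-\ln y\le(y-1)^2$. For $e^{-D/2}\le y<1/2$ it is at most $D/2\le2D(y-1)^2$. Consequently
$$F_{1/2}-F_0\le\min(4D\xi,D)\le5D\ln(1+\xi).$$
By (2), $5D\beta\le1-\beta$, so
$$\beta(F_{1/2}-F_0)\le(1-\beta)(F_1-F_{1/2}). \tag{6}$$

Next, the normalizing factors of the weights telescope. Since the final weight of $\sigma$ is at most 1,
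$$\sum_iF_{1/2}\ge\sum_ix(\sigma)-2\ln|\Pi|. \tag{7}$$

Let $u_i(\sigma)$ be the mean of $\psi(\theta(\sigma)Z_i(g))$ for an exact rollout $g$ of $\sigma$. Given $\pi$, the mean of $x(\sigma)$ is $(1-\beta)u_i(\sigma)+\beta\langle u_i\rangle$. Averaging over $\sigma$ shows that the mean of $F_0$ is $\langle u_i\rangle$. Hence
$$Ex(\sigma)=(1-\beta)u_i(\sigma)+\beta EF_0.$$
Take expectations in (7), apply (6), and divide by $1-\beta\ge1/2$. This gives
$$\sum_iE\psi(Z_i(h))\ge\sum_iu_i(\sigma)-4\ln|\Pi|.$$

Finally, $\psi(\theta z)\ge\psi(z)+\ln\theta$ for $0<\theta\le1$. Therefore
$$\delta u_i(\sigma)\ge\delta E_\sigma E\psi(Z_i(g))-\lambda_i\operatorname{gap}_i(\sigma)-\zeta.$$
Substitute the definition of the gap, and note that $4\delta\ln|\Pi|=\kappa/4$. ∎

The loss $\kappa/4$ is paid once for all $L+1$ levels of the profile. This is what lets an improvement survive a whole stage.

**Lemma 6.** *At the top of the stage, budget $e^{o(n)}z_0G^J4^k$ suffices to compute $Z_k$, except with probability $J\eta^2$.*

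**Proof.** Give the first call a *reserve* $\chi=1$. When iteration $i$ of a call at level $k$ makes another call, multiply the reserve by $2^{k-i+1}$. For an emergency call, also divide it by $K^\ell$.

An iteration makes at most $(KB)^\ell+1$ ordinary calls, and has an emergency with probability $\beta$. By (2), the expected sum of $\chi^{-\nu}$ over the children of a call is at most its own $\chi^{-\nu}$ times
$$2^{1-\nu}\big((KB)^\ell+1+\beta K^{\ell\nu}\big)\le1.$$
By Markov's inequality over the $J$ generations, all reserves are at least $\eta$, except with probability $J\eta^\nu\le J\eta^2$. Assume that they are.

We claim that a call at level $k$, at a surviving node $h$ with $j$ blocks below it, has budget at least
$$P\,z_0\,4^k\,G^j\,a(h)\,\chi, \tag{8}$$
where $P=e^{o(n)}$ is chosen below. We supply this at the top, where $a=1/\eta$.

Each part of iteration $i$ receives a fraction $2^{i-k-1}/(2m+2)$ of (8). A scout passes a further factor of at least $(2K^2)^{-q}/d(g)$ to each covered node. By the definitions of $G$, $a(g)$ and the reserve, the result is at least (8) for the child. The emergency part passes a factor of at least $K^{-\ell}/d(g)$, which also suffices.

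The baseline part gives every surviving node of the block weight at least
$$Pz_04^iG^{j-1}\eta\,(\eta/K)^\ell.$$
For a suitable $P=e^{o(n)}$, this exposes the block and pays for (5). The same choice pays for line 2 at the bottom. ∎

**Lemma 7.** *For large $T$, the top of the stage has parameters $\big((e-\kappa)\mathcal A,\ e^{o(n)}G^Jz_0\big)$.*

**Proof.** At a top node $h$, define
$$Y_k=b_k(h)+\frac{EZ_k(h)-\delta}{2\lambda_k}.$$
Lemma 4 gives $Y_k\le V^*(h)+\zeta$. Since $\delta\psi(z)\le(z-\delta)/2$, we also have $\sum_k\lambda_kY_k\ge H(h)$.

By concavity, $\delta\psi(\delta+x)\ge\kappa x$ on $[0,1]$. Together with (4), this bounds $H$ from below at the bottom. Apply Lemma 5 through the $J$ blocks along an optimal policy, whose expectation we denote by $E_*$. We obtain
$$\sum_{k=0}^L\lambda_kY_k\ge\sum_{k=0}^L\lambda_kE_*\big[(1-\kappa)U_{k-w}(g)+\kappa U_k(g)\big]-\frac{\kappa J}4-\zeta.$$

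Multiply by $e\mathcal A/w$, and use $V^*(h)=E_*V^*(g)$ and $J\le w$. The delayed sequence $U_{k-w}$ has area at most $e\mathcal A$. So the area formula, applied to $Y$ with $Y_k=0$ for $k<0$, gives at most
$$\big((1-\kappa)e+\kappa+e\kappa/4\big)\mathcal A+\zeta\le(e-1.03\kappa)\mathcal A+\zeta.$$

Set $U'_k=\max(0,\max_{0\le i\le k}Y_i-\zeta)$, with $\zeta$ the known bound on $Y_i-V^*(h)$. This is a profile. For large $T$ its area is at most $(e-\kappa)\mathcal A$.

To estimate $Y_i$, use (5) for the baseline and average $T^{O(1)}$ independent copies of $Z_i$. Replace a copy by zero if a reserve falls below $\eta$. The resulting bias in $Y_i$ is $O(J\eta^2/\lambda_i)=o(\eta)$. Mixing these surveys over $i\le k$, with fractions $2^{i-k-1}$, estimates $U'_k$ to accuracy $\eta$ within the stated budget. ∎

### Values in One Pass

**Theorem 8.** *For fixed $K,B\ge2$, $\alpha$ and $\Delta$, one pass of $M^{T+o(T)}$ episodes solves the value problem.*

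**Proof.** Apply Lemma 7 to the $I$ stages from the bottom up. Its $o(n)$ term is uniform over the stages. Since $e-\kappa\le e^{1-\kappa/3}$, inequality (3) gives
$$V^*-U_L\le e^{-L/w}e^{I(1-\kappa/3)}\le e^{-I\kappa/6}\le T^{-C-1}$$
at the root. Estimation and erasure add $O(T\eta)$, so the total error is at most $T^{-C}$.

We have $G^J4^w\le4e^{sn}$ and $4^w\ge e^{sn/2}$. The budget is therefore
$$\big(e^{o(n)}G^J\big)^I4^L\le\exp\big(s(1-\kappa/12)T+o(T)\big).$$
Thus $s(1-\kappa/12)$ is attainable whenever $s\ge s_0$ is, with the same $\kappa$. Starting from $\ln K$, finitely many repetitions bring the exponent below $s_0$. As $s_0>0$ was arbitrary, letting it decrease slowly with $T$ shows that 0 is attainable.

For each first action $a$, survey the tree in which every first action is replaced by $a$. Mix these $K$ surveys, take medians, and apply Lemma 1. ∎

### Policies in Several Passes

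**Theorem 9.** *For fixed $K,B\ge2$, $\alpha$, $\Delta$ and $r\ge1$, the policy problem can be solved in $r$ passes with $\big(M\min(K,B)^{1/\Lambda_r}\big)^{T+o(T)}$ episodes.*

**Proof.** Put $\varepsilon=T^{-2}$, $t_0=0$ and $t_i=\lfloor T\Lambda_i/\Lambda_r\rfloor$. Before pass $i$, the first $t_{i-1}$ steps have been pruned to a single partial policy. In pass $i$, follow that policy, act uniformly until depth $t_i$, and graft a survey of accuracy $\varepsilon$ at each node there. With medians, these surveys need budget $e^{o(T)}$ and are all accurate with probability $1-o(1)$.

Treat a node of depth at most $t_i$ as having value zero if $p(h)<\varepsilon B^{-|h|}$. Any other explored node at depth $t\in[t_{i-1},t_i]$ has weight at least
$$z\varepsilon K^{-(t-t_{i-1})}(M/B)^t.$$
This bound is smallest at $t=t_i$. Shallower nodes have weight at least $z\varepsilon$. So it suffices to take
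$$z=K^{t_i-t_{i-1}}(B/M)^{t_i}e^{o(T)}=\min(K,B)^{T/\Lambda_r}e^{o(T)}.$$
The equality follows from $t_i-\rho t_{i-1}=T/\Lambda_r+O(1)$, both when $B\ge K$ and when $K>B$.

Extend the partial policy to depth $t_i$ by dynamic programming on the estimates. By (1), the value of its best completion drops by at most $3\varepsilon$. After $r$ passes the loss is $O(T^{-2})$, which is below $\alpha/(4T)$ for large $T$. Lemma 1 converts the budgets to episodes. ∎

### Lower Bounds

The hard problems combine a combination lock, as in Krishnamurthy, Agarwal and Langford (2016), with the classical device of matching moments (Lepski, Nemirovski and Spokoiny 1999).

**Theorem 10.** *Fix $K,B\ge2$, $\alpha>0$ and $0<\Delta<1/2$, and allow any number of states.*

1. *The value problem requires $M^{T-o(T)}$ episodes, whatever the number of passes.*
2. *For fixed $r$, the policy problem in $r$ passes requires $\big(M\min(K,B)^{1/\Lambda_r}\big)^{T-o(T)}$ episodes.*

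**Proof.** Fix an integer $D\ge1$. Let $X$ be binomial with parameters $D+1$ and $1/2$, and put $\theta=X/(D+1)$. Let $P_1$ be the law of $\theta$ given that $X$ has the parity of $D+1$. Let $P_0$ be its law given the other parity.

Since $\sum_j(-1)^j\binom{D+1}jj^k=0$ for $k\le D$, these laws have the same first $D$ moments. The first $D$ tosses of a coin of bias $\theta$ can therefore be coupled to agree under both. Under $P_0$, always $\theta\le\theta_0=D/(D+1)$. Under $P_1$, $\theta=1$ with probability $2^{-D}$.

Put $F=\lceil8\alpha(D+1)2^D\rceil$ and $n=T-F$. The first $n$ observations are uniform, and the first $n$ rewards are zero. Choose a secret action independently and uniformly at every node above depth $n$. Call a depth-$n$ node *secret* if its path uses only secret actions.

Each depth-$n$ node $u$ gets an independent bias $\theta_u$, drawn from $P_1$ if it is secret and from $P_0$ otherwise. At $u$, action 1 tosses a coin of bias $\theta_u$, and every other action tosses one of bias $\theta_0$. The outcome, 0 or 1, is the reward in each of the last $F$ steps. This is a Dec-POMDP whose state stores the history and the outcome, with a teammate whose actions have no effect.

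In unscaled units, with probability $1-o(1)$,
$$V^*\ge F\theta_0+\frac{F\,2^{-D-1}}{D+1}\ge F\theta_0+4\alpha. \tag{9}$$

*Values.* If every bias is instead drawn from $P_0$, then $V^*=F\theta_0$. The two environments can be coupled until some secret node is visited more than $D$ times. Consider $N$ episodes in the second environment, where the learner is independent of the secret. That event has probability at most $NK^{-n}$.

The event also requires one observation sequence to occur $D+1$ times, which has probability at most $N^{D+1}B^{-nD}$. A successful learner needs both bounds to be at least $1-2\Delta-o(1)$. Since $D$ is arbitrary, the first claim follows.

*Policies.* Fix a small $\gamma>0$ and suppose that
$$N\le\big(M\min(K,B)^{1/\Lambda_r}\big)^ne^{-\gamma n}.$$
Choose an integer $k>2\ln(KB)/\gamma$ and take $D=rk$. We may give every pass exactly $N$ episodes.

Let $f$ be the probability that the output policy reaches a secret node. Its value is at most $F\theta_0+Ff/(D+1)$. By (9), success requires $f\ge2^{-D-2}$, apart from an event of probability $o(1)$. We will show that $Ef\to0$.

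Fix an observation sequence $\omega$ of length $n$. Put $\gamma'=\gamma/(4\ln M)$, $t_0=0$ and $t_i=\lfloor(1-\gamma')n\Lambda_i/\Lambda_r\rfloor$. Let $h_i$ be the node at depth $t_i$ reached by the secret actions and $\omega$. Let $\mathcal E_i$ be the event that pass $i$ visits some secret node below $h_i$ more than $k$ times.

Define environment $i$ by drawing all biases below $h_{i-1}$ from $P_0$. Couple the first $D$ tosses of each coin to those of the original environment. If none of $\mathcal E_1,\dots,\mathcal E_{i-1}$ occurs, no secret node below $h_{i-1}$ has had more than $D$ visits. The two environments then produce the same exploration in pass $i$.

In environment $i$, that exploration is independent of the secret actions at and below $h_{i-1}$. We bound the probability of $\mathcal E_i$ there.

* **Case $K>B$.** An episode reaches a secret node below $h_i$ with probability at most $B^{-t_i}K^{-(n-t_{i-1})}$. Since $t_i-\rho t_{i-1}=(1-\gamma')n/\Lambda_r+O(1)$,
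$$\Pr(\mathcal E_i)=O\big(B^{\gamma'n/\Lambda_r}e^{-\gamma n}\big)=o(1).$$

* **Case $B\ge K$.** Let $\mu$ be the average of the policies in the pass. Independence gives $E\mu(h_i)\le K^{-(t_i-t_{i-1})}$. By Markov's inequality, $\mu(h_i)\le K^{-n/r}e^{\gamma n/2}$ with probability $1-o(1)$. In that case, each depth-$n$ node $u$ below $h_i$ has an expected number of visits $x_u\le e^{-\gamma n/2}$. The probability that any of them gets more than $k$ visits is at most
$$\sum_ux_u^{k+1}\le Ne^{-k\gamma n/2}=o(1).$$

So, with probability $1-o(1)$, none of $\mathcal E_1,\dots,\mathcal E_r$ occurs. The output then agrees with that of environment $r+1$. There it follows the secret along $\omega$ with probability at most $K^{-(n-t_r)}=o(1)$.

All these bounds are uniform in $\omega$. Averaging over $\omega$ gives $Ef\to0$. Since $\gamma$ is arbitrary, the second claim follows. ∎

## Conclusion

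For fixed action and observation sets, we have determined the worst-case exponential cost of one best response phase for every fixed number of passes. Exploration chosen in advance already attains the optimal exponent for the Q-values of the empty history. For learning a policy, each further pass strictly lowers the exponent. The excess over $\ln M$ falls as $1/r$ when $B\ge K$, and geometrically when $K>B$.

These results concern a single best response and do not address the quality of the equilibrium that turn-taking reaches. The true size of the $o(T)$ term remains open.
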